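# Clustering noisy curves without labels: an equivalence with classification and the minimax separation of segmented S-curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regional epidemic curves are often grouped before they are fitted, so it matters how different two groups must be before they can be told apart. We study $K$ curves of length $T$ observed in Gaussian white noise of known variance. Their means lie in a given class and form an unknown number of clusters, whose sizes are arbitrary apart from a known lower bound $m$. For every class, we prove that exact clustering is no harder than classifying one curve, with error of order $1/K$, from $m$ labelled curves per group. The only loss is an absolute constant factor in the noise level. The converse holds when the class is closed under vertical shifts and $K>2m$. We then determine, up to constants, the minimax separation for curves made of a bounded number of S-shaped segments with unknown change points. For a fixed bound on the range of each segment and a fixed noise level, its square has order $\log K+(T/m^4)^{4/35}(\log K)^{3/7}$. The results concern statistical limits: our clustering algorithm searches over all subsets of size $m$.

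## 1 Introduction

Log-transformed infection counts have two useful features. Over time, each region follows a few S-shaped waves separated by change points. Across space, many regions follow nearly the same curve. Shi, Chen and Dong (2021) combined these features in their clustering-segmented autoregressive sigmoid (CSAS) model. They cluster the regions, and then segment and fit each cluster.

This plan contains a circular difficulty. A pooled and fitted curve is much less noisy than a raw one, so it should be the better tool for deciding which regions belong together. But we cannot pool before we know the clusters, and even their number is unknown. Shi et al. therefore cluster the raw curves, by cutting the long edges of a greedy Hamiltonian path. Their Theorem 1 needs only four moments of the noise. However, it requires a squared Euclidean distance above $8\sigma^2T$ between cluster means, where $\sigma^2$ is the noise variance, and it gains nothing from shape or pooling. We ask how much of that gain is available without labels.

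Much is known when the means are unconstrained. Ndaoud (2022) and Chen and Yang (2021) found sharp exact recovery thresholds for two clusters and for a small number of equal clusters. Even, Giraud and Verzelen (2024) proved that the squared separation $\sigma^2\{\log K+\sqrt{T\log K/m}\}$ is optimal for a known number of balanced clusters of size about $m$. Recent work treats partial recovery with unequal sizes (arXiv:2612.33677) and estimation of the number of components (Gassiat and Naulet, 2026). Giraud and Verzelen (2019) and Ndaoud (2022) observed that their clustering rates agree with those of supervised classification. The supervised problem is also studied as likelihood-free hypothesis testing (Gerber and Polyanskiy, 2024; Jia and Polyanskiy, 2025).

Structured means have been treated one class at a time, for example under sparsity (Azizyan, Singh and Wasserman, 2013). Work on shape constraints includes estimating S-curves (Feng et al., 2022), testing equality of monotone curves (Durot, Groeneboom and Lopuhaä, 2013), and ranking monotone curves that do not cross (Liu and Moitra, 2020; Pilliat, Carpentier and Verzelen, 2023). We know of no reduction from clustering to classification that applies to an arbitrary class, and of no minimax clustering rate for S-curves.

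We make three contributions, all for Gaussian noise of known variance and a known lower bound $m$ on the cluster sizes.

1. For every class of means, we turn any sufficiently accurate supervised classifier into an exact clustering method, at the price of an absolute constant in the noise level. The number of clusters is unknown, and no balance is assumed. For shift-invariant classes and $K>2m$ we prove the converse (Theorem 1).
2. For segmented S-curves with a bounded number of segments, whose range bound is at least the noise level, we obtain matching upper and lower bounds on the separation when $K>2m$ (Theorems 2 and 3).
3. For unconstrained means, we show that the rate of Even et al. holds without balance and without knowledge of the number of clusters (Corollary 1).

## 2 Main results

We observe
$$Z_j=\mu_j+\sigma\varepsilon_j,\qquad j=1,\dots,K,\tag{1}$$
where $K\ge2$ and the means $\mu_j$ belong to a given class $\mathcal F\subset\mathbb R^T$. We call $\sigma$ the *level*. Regions with equal means form the true clusters $\mathcal C=\{\mathcal C_1,\dots,\mathcal C_N\}$, and $N\ge1$ is unknown. Fix $0<\alpha\le1/20$ and put
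$$L=\log(K/\alpha).$$
The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive constants that may change between occurrences.

Our main example is the class $\mathcal S_M(V)$ of *segmented S-curves*. A vector $f$ belongs to it if $\{1,\dots,T\}$ can be divided into at most $M$ intervals, on each of which:

- $f$ is monotone and varies by at most $V$;
- the interval splits into at most two subintervals, called *arcs*, on each of which $f$ is convex or concave.

The change points and inflection points are unknown and may differ between clusters. Jumps between segments are unrestricted.

**Remark 1.** Let $\Phi$ be the standard normal distribution function. A CSAS trend with at most $M$ segments $\beta_1+\beta_2\Phi(\beta_3+\beta_4t)$, each having $|\beta_2|\le V$, lies in $\mathcal S_M(V)$. Autoregressive terms with known common coefficients can be subtracted from the data. Exact recovery of $\mathcal C$ is the same as a strict purity score of 1 in the sense of Shi et al.

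**Remark 2.** Adding noise raises the level, so a task that is possible at one level is possible at all lower levels. We can also *replicate* an observation. If $Z\sim N(\mu,\sigma^2I)$ and $\xi_1,\dots,\xi_r$ are independent standard normal vectors, then the vectors $Z+\sqrt r\,\sigma(\xi_a-\bar\xi)$, $1\le a\le r$, are independent $N(\mu,r\sigma^2I)$.

### 2.1 Clustering

We work under two assumptions.

**Assumption 1.** The $\varepsilon_j$ are independent $N(0,I_T)$.

**Assumption 2.** Each cluster has at least $m$ members, and distinct means are at distance at least $\Delta>0$.

Procedures may be randomized and may depend on $\mathcal F,\Delta,m,K,\sigma,\alpha$. We say that *clustering is possible* at level $\sigma$ if some estimated partition $\mathcal A$ satisfies $P(\mathcal A=\mathcal C)\ge1-\alpha$ whenever Assumptions 1–2 hold.

We compare this with a supervised problem. Call $(f,g)\in\mathcal F^2$ *admissible* if $\|f-g\|\ge\Delta$. We observe the independent vectors
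$$X\sim N(f,\sigma^2I/m),\qquad Y\sim N(g,\sigma^2I/m),\qquad Z\sim N(f,\sigma^2I)\ \text{ or }\ N(g,\sigma^2I).$$
Thus $X$ and $Y$ are averages of $m$ labelled curves each. Write $P_f$ and $P_g$ for the two joint laws. A classifier is a measurable function $\phi(X,Y,Z)\in[0,1]$, the probability of answering "$g$". We say that *classification is possible* at level $\sigma$ if one $\phi$ satisfies
$$E_f\phi\le\alpha/K,\qquad E_g(1-\phi)\le\alpha/K$$
for all admissible pairs. A *weak classifier* need only satisfy
$$E_f\phi\le4\alpha/K,\qquad E_g\phi\ge3/4.\tag{2}$$
If there is no admissible pair, or if $K<2m$, there can be only one cluster. We exclude these trivial cases.

The first step replaces a classifier by a score that is stable however badly it was trained. The device is Gaussian smoothing, as used for certified robustness by Cohen, Rosenfeld and Kolter (2019) and Salman et al. (2019). Put $\delta=e^{-10L}$.

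**Lemma 1.** There is an absolute constant $\epsilon\in(0,1/2]$ with the following property. If a weak classifier exists at level $\sigma$, then there is a continuous function $\Psi$ such that, at level $\epsilon\sigma$:

(i) for all $x,y,\mu\in\mathbb R^T$ and $Z\sim N(\mu,\epsilon^2\sigma^2I)$, the variable $\Psi(x,y,Z)$ differs from its median by more than 1 with probability at most $\delta$;

(ii) for all admissible pairs, $P_f\{\Psi(X,Y,Z)>-39\}\le\delta/2$ and $P_g\{\Psi(X,Y,Z)<-1\}\le\delta/2$.

Proof of Lemma 1. Take $\sigma=1$ and use the coordinates $u=(\sqrt m\,x,\sqrt m\,y,z)$, in which the noise is isotropic. Let $\tau=\sqrt{1-\epsilon^2}$ and $p(u)=E\phi(u+\tau\xi)$, with $\xi$ standard normal. By (2), $0<p<1$. The Neyman–Pearson lemma gives
$$p(u')\le\Phi\{\Phi^{-1}(p(u))+\|u-u'\|/\tau\},$$
so $\Phi^{-1}\circ p$ is 2-Lipschitz. Set
$$\gamma=-\Phi^{-1}(8e^{-L}),\qquad \Psi=(40/\gamma)\,\Phi^{-1}\circ p .$$
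Since $8e^{-L}\le1/5$, and $\gamma^2/L\to2$ as $L\to\infty$, we have $\gamma^2\ge cL$.

The mean of $p$ at level $\epsilon$ equals the mean of $\phi$ at level 1. Markov's inequality and (2) therefore give $P_f(\Psi\le-40)\ge1/2$ and $P_g(\Psi\ge0)\ge1/2$.

A $\kappa$-Lipschitz function of a standard normal vector exceeds its median by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ (Ledoux, 2001). In both (i) and (ii) we have $\kappa\le80\epsilon/\gamma$. A small absolute $\epsilon$ makes this bound at most $\delta/2$ for $t=1$, which proves both statements. ∎

We now train the score on every possible pair of groups. Enumerating subsets in this way is familiar from the learning of mixtures (Ashtiani, Ben-David and Mehrabian, 2018). Here it creates a difficulty: with exponentially many scores, every region may be misjudged by some of them, so an adaptive search could remove an entire cluster one member at a time.

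Algorithm 1 avoids this by choosing scores on one copy of the data and removing regions on another. A region then affects the search, through the second copy, only by its removal time. The argument is in the spirit of the description-length bounds of Blum and Hardt (2015) and Dwork et al. (2015).

**Algorithm 1 (clustering from a score).** The input is data at level $\epsilon\sigma/\sqrt5$. Ties are broken in a fixed order.

1. *Copies.* Replicate each curve into independent copies $Z_j^0,\dots,Z_j^4$ at level $\epsilon\sigma$.
2. *Features.* For disjoint $m$-sets $A,B$ of regions, let $h_{A,B}(z)=\Psi(\bar Z^0_A,\bar Z^0_B,z)$, where bars denote averages. Call this list $\mathcal H$, so that $|\mathcal H|\le K^{2m}$.
3. *Candidates.* For each $m$-set $A$, define $\theta_A\in\mathbb R^{\mathcal H}$ by letting $\theta_A(h)$ be a median of the values $h(Z_j^1)$, $j\in A$.
4. *Screening.* For each candidate $\theta$, start with $R=\{1,\dots,K\}$ and do the following for $t=1,\dots,K$.
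   - Let $h_t$ be the first $h\in\mathcal H$ for which at least $m/2$ regions $j\in R$ have $|h(Z_j^1)-\theta(h)|>6$. Stop if there is none.
   - Remove from $R$ every $j$ with $|h_t(Z_j^2)-\theta(h_t)|>4$.
5. *Validation.* A region $j\in\{1,\dots,K\}$ *supports* $\theta$ if $|h_t(Z_j^3)-\theta(h_t)|\le2$ for all $h_t$ selected for $\theta$. Accept $\theta$ if it has at least $m$ supporters.
6. *Assignment.* Choose a maximal set of accepted candidates with pairwise $\ell_\infty$ distances above 14. For each pair of them, choose a feature attaining their distance, and let $\mathcal W$ be the set of these features. Assign $j$ to the chosen $\theta$ that minimizes $\max_{h\in\mathcal W}|h(Z_j^4)-\theta(h)|$. If at most one candidate was chosen, return one cluster.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for every $T$, every $\mathcal F\subset\mathbb R^T$, and all $\Delta,m,K,\alpha$ as above.

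(a) If classification is possible at level $\sigma$, or if only a weak classifier exists at that level, then clustering is possible at level $\sigma/C$.

(b) Suppose that $\mathcal F$ is closed under adding constant vectors and that $K>2m$. If clustering is possible at level $\sigma$, then classification is possible at level $\sigma/C$.

Proof of Theorem 1(a). We analyze Algorithm 1. Fix an $m$-set $A_i\subset\mathcal C_i$ for each $i$. Given copy 0, let $v_i(h)$ be the median of $h(Z_j^1)$ for $j\in\mathcal C_i$. We call $v_i\in\mathbb R^{\mathcal H}$ the *profile* of cluster $i$.

*Step 1: the profiles are separated.* Let $i\ne i'$ and $h=h_{A_i,A_{i'}}$. If $v_i(h)>-39$, then a fresh curve from cluster $i$ scores above $-39$ with conditional probability at least $1/2$. So Lemma 1(ii) gives $P\{v_i(h)>-39\}\le\delta$. Likewise $P\{v_{i'}(h)<-1\}\le\delta$. Outside an event of probability $K^2\delta$, therefore,
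$$\|v_i-v_{i'}\|_\infty\ge38\qquad(i\ne i').\tag{3}$$
We now condition on a value of copy 0 for which (3) holds.

*Step 2: four likely events.* Say that $j\in\mathcal C_i$ *errs on $h$ in copy $r$* if $|h(Z_j^r)-v_i(h)|>1$. For fixed $h$, this has probability at most $\delta$ by Lemma 1(i). Put $k=\lceil m/4\rceil$, so that $m\le4k$, and note that $K^9\delta\le1$.

$E_1$: *for every $h\in\mathcal H$ and each $r\in\{1,2\}$, fewer than $m/4$ regions err on $h$ in copy $r$.* By independence of the regions, this fails with probability at most $2K^{2m}(K\delta)^k\le2K^9\delta$.

$E_2$: *for every candidate, fewer than $m/4$ regions are removed by a feature on which they err in copy 2.* To bound its failure probability, condition on copy 1. Fix a candidate, a $k$-set $S$ of regions, and times $t_j\in\{1,\dots,K\}$ for $j\in S$. Consider a modified screening in which each $j\in S$ is removed at step $t_j$, and not earlier, regardless of $Z_j^2$. Its selected features $h'_t$ are independent of $(Z_j^2)_{j\in S}$.

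If the actual screening removes each $j\in S$ at step $t_j$, then the two screenings coincide, by induction on $t$. The probability that every $h'_{t_j}$ exists and every $j\in S$ errs on $h'_{t_j}$ in copy 2 is at most $\delta^k$. Summing over candidates, sets and times gives
$$P(E_2^c)\le K^mK^kK^k\delta^k\le K^6\delta .$$

$E_3$: *for every accepted $\theta$, some cluster $i$ satisfies*
$$|v_i(h_t)-\theta(h_t)|\le3\quad\text{for all }h_t\text{ selected for }\theta.\tag{4}$$
Condition on copies 1 and 2. A region whose cluster violates (4) can support $\theta$ only by erring in copy 3 on the first violating feature. So $P(E_3^c)\le K^m(K\delta)^m\le K^2\delta$.

$E_4$: *for every $i$, no member of $A_i$ errs in copy 3 on a feature selected for $\theta_{A_i}$.* The selected features do not depend on copy 3, so $P(E_4^c)\le K^2\delta$.

Assume from now on that all four events occur.

*Step 3: every cluster has an accepted candidate.* By $E_1$, we have $\|\theta_{A_i}-v_i\|_\infty\le1$. By $E_4$, all members of $A_i$ then support $\theta_{A_i}$.

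*Step 4: every accepted candidate is within 7 of a profile.* Each screening step has at least $m/2$ regions $j\in R$ with $|h_t(Z_j^1)-\theta(h_t)|>6$. By $E_1$, one of them errs on $h_t$ in neither copy 1 nor copy 2, and that region is removed. Hence $R$ is empty if all $K$ steps are used. In every case, no feature qualifies for selection on the final set $R$.

Let $\theta$ be accepted, and take $i$ as in (4). A member of $\mathcal C_i$ can be removed only by a feature on which it errs in copy 2. By $E_2$, more than $3m/4$ members remain in the final $R$. If $|v_i(h)-\theta(h)|>7$ for some $h$, then by $E_1$ more than $m/2$ of these members have $|h(Z_j^1)-\theta(h)|>6$. This would make $h$ qualify. Hence $\|v_i-\theta\|_\infty\le7$.

*Step 5: the assignment is correct.* Accepted candidates near the same profile are at most 14 apart. By (3), those near different profiles are at least 24 apart. The algorithm therefore chooses exactly one candidate for each cluster.

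The set $\mathcal W$ has at most $K^2$ features and does not depend on copy 4. Outside an event of probability $K^3\delta$, no region errs on $\mathcal W$ in copy 4. On $\mathcal W$, each region is then within 8 of its own candidate and at least 16 from every other. The total failure probability is at most $7K^9\delta\le\alpha$. ∎

Proof of Theorem 1(b). Divide the regions into families with sizes between $2m+1$ and $4m+1$. In each family, give $m$ regions type 2 and the rest type 1. The set $U$ of type 1 regions has at least $K/2$ elements.

Let $\pi$ be a finitely supported distribution on admissible pairs. For the $a$th family, draw $(f_a,g_a)$ independently from $\pi$, and give its two types the means $f_a+ab\mathbf 1$ and $g_a+ab\mathbf 1$. Here $b$ is a constant, depending on $\pi$, so large that means in different families are always at least $\Delta$ apart. Call the resulting law $Q_0$. For $j\in U$, let $Q_j$ be the law obtained by changing $j$ to type 2.

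All these configurations satisfy Assumption 2. Their true partitions $\mathcal C^{(0)}$ and $\mathcal C^{(j)}$, $j\in U$, are nonrandom and distinct. A successful clustering rule therefore satisfies
$$Q_j(\mathcal A=\mathcal C^{(j)})\ge1-\alpha,\qquad\sum_{j\in U}Q_0(\mathcal A=\mathcal C^{(j)})\le\alpha .$$
Choose $j$ with $Q_0(\mathcal A=\mathcal C^{(j)})\le2\alpha/K$.

Given $(X,Y,Z)$ at level $\sigma/2$, we build a clustering data set at level $\sigma$. Region $j$ receives $Z$ with added noise. By Remark 2, $X$ and $Y$ each supply $4m$ independent curves at level $\sigma$, enough for the rest of that family. We simulate the other families from $\pi$ and apply the shifts.

Let $\phi_\pi(X,Y,Z)$ be the conditional probability that the rule returns $\mathcal C^{(j)}$. If $(f,g)\sim\pi$, the constructed data have law $Q_0$ under $P_f$ and law $Q_j$ under $P_g$. Hence
$$\int r_{f,g}(\phi_\pi)\,d\pi\le2\alpha,\qquad\text{where }\ r_{f,g}(\phi)=\tfrac K2E_f\phi+E_g(1-\phi).$$

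The classifiers form a convex, weak-* compact subset of $L^\infty(\mathbb R^{3T})$, on which each $r_{f,g}$ is affine and continuous. For such a family of functions, the minimax theorem (Fan, 1953) states that
$$\min_\phi\sup_{(f,g)}r_{f,g}(\phi)=\sup_\pi\min_\phi\int r_{f,g}(\phi)\,d\pi,$$
with $\pi$ ranging over finitely supported distributions. So a single $\phi$ has $r_{f,g}(\phi)\le2\alpha$ for all admissible pairs. It is a weak classifier at level $\sigma/2$. By Lemma 1(ii), the rule $I(\Psi>-20)$ then has both errors below $\alpha/K$ at level $\epsilon\sigma/2$. ∎

**Remark 3.** Part (b) uses only configurations with a known number of clusters, all of size between $m$ and $3m+1$. Under its hypotheses, the worst case over unknown $N$ and arbitrary sizes is therefore only a constant factor harder than this balanced case.

### 2.2 Segmentation

By Theorem 1, it remains to study two labelled groups. We shall project their averages onto piecewise linear functions, with knots learned from the data. Locating the variation of monotone curves before comparing them is an idea of Liu and Moitra (2020) and Pilliat et al. (2023). Our construction uses adaptive dyadic partitions (Birman and Solomyak, 1967) and the linear multiwavelets of Alpert (1993).

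Suppose first that $T$ and $q$ are powers of two. For a dyadic interval $I$, let $I^-$ and $I^+$ be its neighbours of the same length, and put $3I=I^-\cup I\cup I^+$. Define
$$\psi_I=(6|I|)^{-1/2}(1_{I^-}-2\cdot1_I+1_{I^+})$$
if $3I\subset\{1,\dots,T\}$, and $\psi_I=0$ otherwise.

Let $D_I$ be the orthogonal projection onto the vectors that are supported on $I$, affine on each half of $I$, and orthogonal to the affine functions on $I$. It has rank at most 2, and $D_I=0$ for singletons. Put $\Lambda^2=2\log(1000T)$, and let $\lambda$ be an absolute constant chosen below.

**Algorithm 2 (segmentation of a curve $W$).**

1. Start from $\{1,\dots,T\}$. Recursively halve an interval $I$ with $|I|>1$ if either
   - $|\langle W,\psi_I\rangle|>\lambda$, or
   - some dyadic $J\subseteq I$ has $\max\{|\langle W,\psi_J\rangle|,\|D_JW\|\}>\Lambda+5$.
2. Cut each leaf $I$ into $\min(q,|I|)$ equal cells.

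In general, round $q$ up to a power of two. Run the algorithm on the first and on the last $2^{\lfloor\log_2T\rfloor}$ time points, and keep all cut points.

**Lemma 2.** Let $W\sim N(f,I_T)$ with $f\in\mathcal S_M(v)$, where $v\ge1$. Let $q\ge1$ and $s=(Tv^2)^{1/5}$. With probability at least $0.98$, Algorithm 2 returns at most $Csq$ cells, and the squared distance from $f$ to the vectors affine on every cell is at most
$$C\{s/q^3+\log^2(2T)\}.$$
Here $C$ depends only on $M$.

Proof of Lemma 2. Refining a partition cannot increase the error. It therefore suffices to treat powers of two, with probability $0.99$.

Write $u_I=\langle f,\psi_I\rangle$, and let $e(I)$ be the squared error of the best affine fit to $f$ on $I$. Call $I$ *regular* if $3I$ lies in one arc of $f$. Children of regular intervals are regular, and at most $6M$ intervals of each length are irregular.

*Approximation.* Let $I$ be regular with length $n$. Put $\nu_r=|f(r+1)-2f(r)+f(r-1)|$ and $\nu(J)=\sum_{r\in J}\nu_r$. Second differences have one sign on an arc, so
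$$\sqrt{6n}\,|u_I|=\sum_{t\in I}\sum_r(n-|r-t|)_+\,\nu_r\ge\tfrac12n^2\nu(I).$$
On a cell $J\subset I$, the curve stays within $|J|\nu(J)$ of the line through its first two values. Single-point cells have no error. Hence
$$\sum_{\text{cells }J\subset I}e(J)\le(n/q)^3\nu(I)^2\le24u_I^2/q^3.\tag{5}$$
Taking $q=1$ gives $\|D_If\|^2\le e(I)\le24u_I^2$.

*Counting.* Consider the consecutive dyadic intervals of length $n$ inside one arc. The absolute differences between successive averages of $f$ form a monotone sequence with sum at most $v$. Each regular $I$ with $|u_I|>1$ makes this sequence change by more than $n^{-1/2}$. If there are $p$ such intervals, then $v\ge n^{-1/2}p^2/2$, so $p\le\sqrt2\,(v^2n)^{1/4}$.

Call $I$ *active* if it is irregular or contains a regular dyadic $J\subseteq I$ with $|u_J|>1$. Summing over dyadic lengths $n$, the number of active intervals is at most
$$\sum_n\Big[6M+\min\{T/n,\;C(v^2n)^{1/4}\}\Big]\le C\{\log(2T)+s\}\le Cs.\tag{6}$$

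*Noise.* Let $\xi=W-f$. If $|J|=2^{-a}|I|$ with $a\ge0$, then $|\langle\psi_I,\psi_J\rangle|\le\frac43 2^{-a/2}$. Since $\psi_J$ sums to zero, the product vanishes unless $3J$ straddles a jump of $\psi_I$. For given $a$, each $I$ has a bounded number of such $J$, and each $J$ has a bounded number of such $I$. The Gram matrix of the $\psi_I$ thus has bounded absolute row sums, and so bounded operator norm.

For a fixed set of $k$ intervals, $\sum\langle\xi,\psi_I\rangle^2$ is therefore stochastically smaller than an absolute multiple of $\chi^2_k$. The dyadic tree has at most $4^k$ rooted subtrees with $k$ nodes. Union bounds show that, for an absolute $C_1$ and with probability at least $0.99$,
$$\sum_{I\in\mathcal T}\langle\xi,\psi_I\rangle^2\le C_1|\mathcal T|\ \text{ for all rooted subtrees }\mathcal T,\qquad\max_J\max\{|\langle\xi,\psi_J\rangle|,\|D_J\xi\|\}\le\Lambda.\tag{7}$$
We work on this event and take $\lambda=1+2\sqrt{C_1}$.

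*Size of the tree.* Suppose the algorithm halves $k$ intervals, so that it visits $2k+1$. An inactive interval cannot meet the second splitting condition, by (5) and (7). If it is halved, then $|\langle\xi,\psi_I\rangle|>\lambda-1$. By (7), this happens at most $(2k+1)/4$ times. With (6), we get $k\le Cs+(2k+1)/4$, and hence $k\le Cs$. This bounds the number of cells.

*Error.* Singleton leaves contribute nothing. Every other regular leaf has $|u_I|\le\lambda+|\langle\xi,\psi_I\rangle|$. By (5) and (7), the regular leaves contribute at most $Cs/q^3$.

Inside an irregular leaf of length above 1, every dyadic $J$ has $|u_J|\le2\Lambda+5$ and $\|D_Jf\|\le2\Lambda+5$. If $J'$ and $J''$ are the halves of $J$, then
$$e(J)=\|D_Jf\|^2+e(J')+e(J'').$$
Apply this identity until regular intervals or singletons are reached, and then use (5) with $q=1$. There are at most $C\log(2T)$ irregular intervals in all. The irregular leaves therefore contribute at most $C\log^2(2T)$. ∎

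### 2.3 Fitting

We fit piecewise linear curves to the two labelled averages and classify along their difference. Define
$$\rho=L+\min\left\{\Big(\frac{TV^2}{\sigma^2m^4}\Big)^{4/35}L^{3/7},\ \sqrt{\frac{TL}{m}}\right\}.\tag{8}$$

**Theorem 2.** Let $\mathcal F=\mathcal S_M(V)$ with $V\ge\sigma$. There is a constant $C_M$, depending only on $M$, such that clustering is possible at level $\sigma$ whenever $\Delta^2\ge C_M\sigma^2\rho$.

Proof of Theorem 2. Multiplying both $\sigma$ and $V$ by the constant of Theorem 1 enlarges the class and leaves $\rho$ unchanged. By Theorem 1(a), it therefore suffices to construct a weak classifier under the stated hypotheses. Take $\sigma=1$ and put $d=g-f$. Replicate $X$ and $Y$ into independent copies $X_a,Y_a$, $a=0,1,2$, each with covariance $3I/m$.

We first construct from $X_0,Y_0$ an orthogonal projection $\Pi$ of rank $D$ such that, with probability at least $0.96$,
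$$\|d-\Pi d\|^2+\sqrt{DL/m}\le C\rho.\tag{9}$$
If the second term attains the minimum in (8), take $\Pi=I$. Otherwise put
$$s=(mTV^2)^{1/5},\qquad q=\max\{1,(s/(mL))^{1/7}\}.$$
Apply Lemma 2, with $v=\sqrt m\,V$, to $\sqrt{m/3}\,X_0$ and $\sqrt{m/3}\,Y_0$. Let $\Pi$ project onto the vectors that are affine on each cell of the common refinement. With probability at least $0.96$,
$$D\le Csq,\qquad\|d-\Pi d\|^2\le C\{s/q^3+\log^2(2T)\}/m .$$
If $s\ge mL$, then $s/(mq^3)$ and $\sqrt{sqL/m}$ both equal $(s/m)^{4/7}L^{3/7}$, which is the first term in the minimum. If $s<mL$, both are at most $L$. Finally, $s\ge T^{1/5}$ gives $\log^2(2T)/m\le C(s/m)^{4/7}$. This proves (9).

Now set $\hat d=\Pi(Y_1-X_1)$, and answer "$g$" when
$$\langle\hat d,Z-X_2\rangle>\sqrt{8L}\,\|\hat d\|.$$
The vector $Z-X_2$ is independent of $\hat d$, and its covariance is $(1+3/m)I$ with $1+3/m\le4$. Under $P_f$ it is centred, so we answer "$g$" with probability at most $e^{-L}$.

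Under $P_g$ it has mean $d$. Put $a=\|\Pi d\|$. Given $\Pi$, with probability at least $0.9$,
$$\langle\hat d,d\rangle\ge a^2-Ca/\sqrt m,\qquad\|\hat d\|\le a+C\sqrt{D/m}.$$
On the event (9), a large $C_M$ makes $a^2$ exceed any prescribed multiple of $L+\sqrt{DL/m}$. Then $\langle\hat d,d\rangle\ge10\sqrt L\,\|\hat d\|>0$, and we answer "$g$" with conditional probability at least $0.99$. The overall probability exceeds $3/4$, so (2) holds. ∎

### 2.4 Optimality

The rate cannot be improved, even for a single arc. The hard curves have many small kinks that the pooled data cannot locate. The two groups differ only in how each kink is rounded. We use the $\chi^2$ method for mixtures (Ingster and Suslina, 2003).

**Theorem 3.** Let $\mathcal F=\mathcal S_M(V)$ with $M\ge1$ and $V>0$, and let $K>2m$. If clustering is possible at level $\sigma$, then $\Delta^2\ge c\sigma^2\rho$ for an absolute constant $c>0$.

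Proof of Theorem 3. Dividing $\sigma$ by an absolute constant changes $\sigma^2\rho$ by at most an absolute factor. By Theorem 1(b), we may therefore assume that classification is possible and that $\sigma=1$.

Let $Q$ be a mixture of laws $P_f$, and $Q'$ a mixture of laws $P_g$. Suppose that each mixing distribution gives mass at most $e^{-L}$ to inadmissible pairs. Then $E_Q\phi\le2e^{-L}$ and $E_{Q'}\phi\ge1-2e^{-L}$. Since $e^L\ge60$, the Cauchy–Schwarz inequality gives
$$E_Q(dQ'/dQ)^2\ge(1-2e^{-L})^2e^L/2\ge e^{L/2}.\tag{10}$$
For $f=0$ and a constant vector $g$ with $\|g\|=\Delta$, the left side is $e^{\Delta^2}$. Thus $\Delta^2\ge L/2$.

Let $c_0$ be a small absolute constant. If $c_0(\rho-L)<L$, we are done. Otherwise let $q\ge1$ be the largest integer with $q^4L\le c_0(\rho-L)$. It suffices to prove that $\Delta^2>q^4L/96$. Put
$$s=\lceil8mq^7L\rceil,\qquad w=\lfloor T/(2sq)\rfloor,\qquad\ell=2qw,\qquad\kappa=(m\ell^3)^{-1/2}.$$
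We have $s\le9mq^7L$. For small $c_0$, the second term in the minimum in (8) gives $T\ge2sq$. Hence $w\ge1$ and $T/(2s)\le\ell\le T/s$. The first term gives
$$(4\kappa sT)^2\le\frac{128s^5}{mT}\le\frac{128\cdot9^5m^4q^{35}L^5}{T}\le V^2.\tag{11}$$

*The curves.* For $x\in[0,\ell]$, let $G_x(t)=(t-x)_+-t(\ell-x)/\ell$ on $[0,\ell]$, and let $G_x=0$ elsewhere. For $J=1,\dots,q$ and $x=(2J-1)w$, define
$$a_J=\tfrac\kappa4(G_{x-w}+2G_x+G_{x+w}),\qquad b_J=\tfrac\kappa4(G_{x-w}-2G_x+G_{x+w}).$$
Then $b_J(t)=\frac\kappa4(w-|t-x|)_+$. On the integers, the $b_J$ have disjoint supports and a common squared norm $\beta=\kappa^2(2w^3+w)/48$. Using also $|G_x|\le\ell/4$, we obtain
$$\frac1{192mq^3}\le\beta\le\frac1{128mq^3},\qquad\|a_J\|^2\le\frac1{16m}.\tag{12}$$

Start from the baseline $B(t)=2\kappa\sum_{r=0}^s(t-r\ell)_+$. On each of the $s$ consecutive blocks of length $\ell$, add either nothing or a translate of some $a_J+\zeta b_J$ with $|\zeta|\le1$.

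Such a perturbation is a combination of the $G_x$ with nonnegative weights summing to $\kappa$. It is convex inside its block, and its slope jump at each end is at least $-\kappa$. The resulting curve is therefore convex, with slopes in $[0,2\kappa(s+1)]$. By (11), it belongs to $\mathcal S_1(V)$.

*The mixtures.* Define
$$\eta=\frac{(m,\,-m-1,\,m)}{2m+1},\qquad\eta'=\frac{(m+1,\,-m,\,-m)}{2m+1}.$$
Treat the blocks independently. With probability $1/2$, leave a block unperturbed. Otherwise choose $J$ and a sign $\omega$ uniformly. Under $Q$, perturb the means of $(X,Y,Z)$ by $a_J+\omega\eta_ib_J$, $i=1,2,3$. Under $Q'$, use $\eta'$ instead.

Then $Z$ has the mean of $X$ under $Q$, and the mean of $Y$ under $Q'$. In both cases, $\|f-g\|^2$ is $\beta$ times the number of perturbed blocks. By Hoeffding's inequality, this number is below $s/4$ with probability at most $e^{-s/8}\le e^{-L}$. By (12), $s\beta/4\ge q^4L/96$. So (10) applies if $\Delta^2\le q^4L/96$.

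*The divergence.* Give the three coordinates the weights $(m,m,1)$. In this inner product, $\eta$ and $\eta'$ are orthogonal to $(1,1,1)$, and
$$\langle\eta,\eta\rangle=\langle\eta',\eta'\rangle=\frac{m(m+1)}{2m+1},\qquad\langle\eta,\eta'\rangle=\frac{m^2}{2m+1}.$$
On one block, let $p$ and $p'$ be the densities of the two mixtures relative to the unperturbed law, and let $E_0$ denote expectation under that law. For two perturbations $(J,\omega,\vartheta)$ and $(\tilde J,\tilde\omega,\tilde\vartheta)$, with $\vartheta,\tilde\vartheta\in\{\eta,\eta'\}$, the product of their likelihood ratios has expectation
$$\exp\big\{(2m+1)\langle a_J,a_{\tilde J}\rangle+\omega\tilde\omega\,\beta\langle\vartheta,\tilde\vartheta\rangle\, I(J=\tilde J)\big\}.$$
The terms with $J\ne\tilde J$ thus cancel in $E_0(p-p')^2$, leaving
$$E_0(p-p')^2=\frac1{2q^2}\sum_{J=1}^qe^{(2m+1)\|a_J\|^2}\Big\{\cosh\big(\beta\langle\eta,\eta\rangle\big)-\cosh\big(\beta\langle\eta,\eta'\rangle\big)\Big\}.$$
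By (12), the exponential is at most $e$, and the term in braces is at most $(\beta/2)\sinh(m\beta)\le m\beta^2$. Since $p\ge1/2$,
$$E_0(p'^2/p)=1+E_0\{(p-p')^2/p\}\le1+3m\beta^2/q .$$
Multiplying over the blocks and using (12) gives
$$E_Q(dQ'/dQ)^2\le\exp(3sm\beta^2/q)\le\exp(27L/128^2)<e^{L/2}.$$
This contradicts (10), so $\Delta^2>q^4L/96$. ∎

**Corollary 1.** Let $\mathcal F=\mathbb R^T$ and $K>2m$. Up to absolute constants, the smallest $\Delta^2$ for which clustering is possible is $\sigma^2(L+\sqrt{TL/m})$.

Proof of Corollary 1. With $\Pi=I$, the proof of Theorem 2 uses no shape constraint and has absolute constants. For the lower bound, apply Theorem 3 to the subclass $\mathcal S_1(V)$ with $V$ large. ∎

## 3 Discussion and Conclusions

For exact recovery in Gaussian noise, the circularity between clustering and pooling costs only a constant factor. Whatever structure a classifier can exploit with $m$ labelled curves per group can also be exploited with no labels and an unknown number of clusters. Theorem 1(a) places no condition on the class, so it applies equally to sparse, low-rank or exactly parametric means.

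For segmented S-curves the gain is large. Take $V$ proportional to $\sigma$ and keep $M$, $K\ge3$ and $\alpha$ fixed. Even when single regions may form clusters, the required squared separation has order $\sigma^2T^{4/35}$. This compares with $\sigma^2T^{1/2}$ for unconstrained means and with the condition $8\sigma^2T$ of Shi et al. In general, pooling divides the shape-dependent term of (8) by $m^{16/35}$. Once $m\ge(TV^2/\sigma^2)^{1/4}L^{-5/4}$, a squared separation of order $\sigma^2L$ suffices.

The results have limits. The constants are not optimized, and we report no numerical experiments. Algorithm 1 uses $K^{O(m)}$ operations and evaluations of $\Psi$, which is itself a Gaussian integral. The low-degree lower bound of Even et al. (2024) suggests that no polynomial-time reduction achieves Theorem 1(a) in general. Unknown variances, non-Gaussian errors and unknown cluster-specific autoregressive coefficients are not covered.
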